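\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{The Cost of Negative Values in a\\ Constructive Concentration Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Building on \citet{IK}, \citet{MS} proved a Chernoff bound for bounded
random variables $X_1,\dots,X_n$ with $\IE[\prod_{i\in S}X_i]\le c^{|S|}$
for all sets $S$. If the bound fails, some $S$ violates this condition,
and their algorithm finds such a \emph{witness} from samples. The bound
allows negative values, but the algorithm is given only for the range
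$[0,1]$.

We determine what it costs to extend the algorithm to the range $[-a,1]$.
Fix $0<a\le1$ and $0<c<c+t<1$, and suppose that the average of the
variables reaches $c+t$ with probability more than $2\alpha$. For
$\ln n\ll\ln(1/\alpha)\ll n$, we show that $\alpha^{-\theta+o(1)}$ samples
are necessary and sufficient to find a witness with probability $2/3$. The
exponent $\theta$ is given explicitly by a sequence of nested square
roots, and it has order $1/t$ as $t\to0$. In the centered case $a=1$,
$c=0$, with $\alpha=1/n$ and $t=2\sqrt{\ln n/n}$, the optimal number of
samples is $n^{\Theta(\log n)}$.
\end{abstract}

\section{Introduction}

The tail bounds of \citet{Chernoff} and \citet{Hoeffding} are usually
stated for independent random variables, but they need much less. It is
enough that the \emph{product moments} $\IE[\prod_{i\in S}X_i]$ are not too
large. This observation has been developed in many directions; see, e.g.,
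\citet{SSS}, \citet{PS}, \citet{LL}, \citet{PR}, and, recently,
\citet{SSV}.

\citet{IK} turned it into a search problem. If the average of $n$ Boolean
variables reaches $c+t$ with probability more than $2\alpha$, where
$\alpha$ is at least the Chernoff bound, then some set $S$ has a product
moment larger than $c^{|S|}$. They showed how to find such a witness from
samples in time $\mathrm{poly}(\alpha^{-1/ct},n)$. \citet{MS} carried both
the inequality and the algorithm over to real-valued variables. Their two
results differ in scope: the inequality allows the range to have any left
endpoint that is at most $0$, while the algorithm is stated for $[0,1]$.

This leaves the question of how fast a constructive version of the more
general inequality can be. In particular, must $1/t$ appear in the
exponent? We show that it must as soon as negative values are allowed, and
we find the best exponent for the number of samples. Let the range be
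$[-a,1]$, with $0<a\le1$, let $0<c<c+t<1$, and let
$\ln n\ll\ln(1/\alpha)\ll n$. Then success probability $2/3$ takes
$\alpha^{-\theta+o(1)}$ samples, where
\begin{equation}\label{eq:first}
\theta=\frac{\ln\big((a+(1-a)c)/c^2\big)}{\ln(1+t/c)}
\qquad\text{if } c+t\le\sqrt{a+(1-a)c}.
\end{equation}
For $a=1$, this covers all $t$. For $a<1$, the formula changes infinitely
often as $t$ grows, namely whenever $c+t$ passes an iterate of $c$ under
the map $u\mapsto\sqrt{a+(1-a)u}$. We also show that in the centered case
$a=1$, $c=0$, no algorithm with success probability $2/3$ is polynomial in
$n$, $1/t$, and $1/\alpha$. Both lower bounds come from a single theorem
that applies to arbitrary events in place of the tail event.

We are not aware of earlier lower bounds for this search problem with
signed variables. The closest work concerns the testing of $k$-wise
independence; see \citet{AAKMRX} and \citet{OZ}. Our constructions depend
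on cancellation, and we make no claim about the range $[0,1]$.

\section{The Witness Theorem for Signed Random Variables}

Throughout, $a\in(0,1]$, $c\in[0,1)$, $n\ge2$, and $[n]:=\{1,\dots,n\}$.
For $x\in[-a,1]^n$ and $S\subseteq[n]$, we write $x_S:=\prod_{i\in S}x_i$.
For a distribution $\mu$ on $[-a,1]^n$, we write
$\mu[S]:=\IE_{X\sim\mu}[X_S]$. The point mass at $x$ is $\delta_x$, the
relation $\mu\ge\gamma\tau$ means that $\mu(A)\ge\gamma\tau(A)$ for every
event $A$, and $0^0=1$. An algorithm knows all parameters, draws
independent samples from $\mu$, and outputs a subset of $[n]$. Our lower
bounds restrict only the number of samples, and our running times count
arithmetic operations.

In this setting, the hypothesis of \citet[Theorem~2.1]{MS} reads
\begin{equation}\label{eq:mom}
\mu[S]\le c^{|S|},\qquad\text{for all } S\subseteq[n].
\end{equation}
A set that violates \eqref{eq:mom} is a \emph{witness}. The empty set is
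never a witness. Theorem~\ref{thm:main} identifies the relaxation of
\eqref{eq:mom} that corresponds to a budget of about $M$ samples. To state
it, we set
\begin{equation}\label{eq:u}
u_0:=c,\qquad u_{j+1}:=\sqrt{a+(1-a)u_j}.
\end{equation}
This sequence is nondecreasing and tends to $1$, since
$0\le1-u_{j+1}\le1-u_{j+1}^2=(1-a)(1-u_j)$. For a real number $M\ge4$, let
$J:=\lceil\log_2\log_2M\rceil$ and
\[
w_j:=M^{2^{-j}-1},\qquad f_j(s):=w_ju_j^s,\qquad
F(s):=\sum_{j=0}^Jf_j(s)+\frac1M .
\]
Note that $f_0(s)=c^s$, that $w_{j+1}^2=w_j/M$, and that
$M^{2^{-J}}\le2<M^{2^{-j}}$ for $j<J$. The \emph{relaxed condition} is
\begin{equation}\label{eq:relaxed}
\mu[S]\le F(|S|),\qquad\text{for all } S\subseteq[n].
\end{equation}

\begin{theorem}\label{thm:main}
Let $a\in(0,1]$, $c\in[0,1)$, $n\ge2$, and $M\ge4$.
\begin{enumerate}
\item[(i)] For every $\delta\in(0,1)$, there is an algorithm with
$O(M(n+\ln(1/\delta)))$ samples that does the following. If $\mu$ violates
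\eqref{eq:relaxed}, then with probability at least $1-\delta$ it outputs a
set $S$ with $\mu[S]\ge c^{|S|}+1/(2M)$.
\item[(ii)] For every $\eps\in(0,1/2)$, there is a constant $C=C(a,\eps)$
with the following property. Suppose that $n^C\le M\le2^{2^n}$ and that
the distribution $\tau$ on $[-a,1]^n$ satisfies \eqref{eq:relaxed}. Set
$\gamma:=\eps^2/(512(J+1)^2)$. Then, for every algorithm with at most
$M/n^C$ samples, there is a distribution $\mu\ge\gamma\tau$ on $[-a,1]^n$
on which it finds a witness with probability at most $1/2+\eps$.
\end{enumerate}
\end{theorem}

\begin{remark}
Let $M$ be as in (ii). For an event $A$, let $p_M(A)$ be the supremum of
its probability under \eqref{eq:relaxed}. If we are promised that
$\mu(A)>p_M(A)$, then $O(nM)$ samples suffice to find a witness. If we are
only promised that $\mu(A)\ge\gamma p_M(A)/2$, then $M/n^C$ samples do
not.
\end{remark}

Before giving the proof, we explain where \eqref{eq:u} comes from. With
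$M$ samples, we can estimate $\mu[S]$ up to about
$\sqrt{\IE[X_S^2]/M}$. Under \eqref{eq:mom}, the second moment for
$|S|=s$ can be as large as $u_1^{2s}$, so an excess of $f_1(s)$ is lost in
the noise. Such an excess permits larger second moments, these hide a
further excess of $f_2(s)$, and so on. Part~(i) says that the process
stops at $F$.

For part~(ii), we realize every step of the process by a family of random
points of mass $1/M$ each. The algorithm sees only a few of these points,
and the fluctuation of the others outweighs the excess with probability
almost $1/2$. This argument breaks down for large sets, where the
fluctuation is tiny and a single observed point may already produce a
witness. We therefore add a component that is too light to be sampled but
that lowers the moment of any given nonempty set with high probability.

We use two standard facts. Let $W$ be a sum of independent centered random
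variables, each of absolute value at most $2$, and let $V$ be the variance
of $W$. Bernstein's inequality \citep[Section~2.8]{BLM} gives
\begin{equation}\label{eq:bern}
\IP\big(W>\sqrt{2V\ell}+2\ell\big)\le e^{-\ell},\qquad\text{for all }\ell>0.
\end{equation}
If $V>0$, the Berry--Esseen theorem \citep{Shevtsova} gives
\begin{equation}\label{eq:BE}
\big|\IP\big(W\le x\sqrt V\big)-\Phi(x)\big|\le2/\sqrt V,
\qquad\text{for all real } x,
\end{equation}
where $\Phi$ is the standard normal distribution function.

\medskip
We begin with part~(i). Set $H(s):=F(s)-c^s\ge1/M$ and
$\Delta_S:=\max\{0,\mu[S]-F(|S|)\}$. Call $S$ \emph{tame} if $\Delta_T=0$
for all proper subsets $T$ of $S$. The first lemma bounds the sampling
noise of a tame set.

\begin{lemma}\label{lem:second}
If $S$ is tame and $|S|=s$, then
$\sqrt{\IE_{X\sim\mu}[X_S^2]/M}\le4H(s)+\Delta_S$.
\end{lemma}

\begin{proof}
For $x\in[-a,1]$, we have $(1-x)(x+a)\ge0$, that is,
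\begin{equation}\label{eq:square}
x^2\le a+(1-a)x,
\end{equation}
with equality at both endpoints. Hence,
\begin{align*}
\IE[X_S^2]
&\le\sum_{T\subseteq S}a^{s-|T|}(1-a)^{|T|}\mu[T]
&&\text{(by \eqref{eq:square}, expanding)}\\
&\le\sum_{T\subseteq S}a^{s-|T|}(1-a)^{|T|}F(|T|)+\Delta_S
&&\text{($S$ is tame, $0<a\le1$)}\\
&=\sum_{j=0}^Jw_ju_{j+1}^{2s}+\frac1M+\Delta_S.
&&\text{(binomial theorem, \eqref{eq:u})}
\end{align*}
Since the square root is subadditive and $w_j/M=w_{j+1}^2$, we get
\[
\sqrt{\IE[X_S^2]/M}\le\sum_{j=1}^{J+1}f_j(s)+\frac1M+\sqrt{\Delta_S/M}
=H(s)+f_{J+1}(s)+\sqrt{\Delta_S/M}.
\]
The claim follows from $f_{J+1}(s)\le2/M$ and
$\sqrt{\Delta_S/M}\le\Delta_S+1/M$.
\end{proof}

We state the algorithm for a family $\mathcal F$ of candidate sets, as
this will save time in Section~\ref{sec:alg}. Part~(i) is the case in
which $\mathcal F$ contains all subsets of $[n]$.

\begin{lemma}\label{lem:alg}
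Suppose we are given a family $\mathcal F$ that is closed under taking
subsets and contains a set that violates \eqref{eq:relaxed}. Let
$N:=\lceil800M\ln(2|\mathcal F|/\delta)\rceil$. With $N$ samples and in
time $\mathrm{poly}(n,N,|\mathcal F|)$, we can find, with probability at
least $1-\delta$, a set $S$ with $\mu[S]\ge c^{|S|}+1/(2M)$.
\end{lemma}

\begin{proof}
Let $\widehat\mu[S]$ be the empirical mean of $X_S$. We output a smallest
set $S\in\mathcal F$ with
$\widehat\mu[S]\ge c^{|S|}+\frac34H(|S|)$, if there is one. By
\eqref{eq:bern}, a union bound, and Lemma~\ref{lem:second}, with
probability at least $1-\delta$ all tame sets $S\in\mathcal F$ satisfy
\begin{equation}\label{eq:acc}
\big|\widehat\mu[S]-\mu[S]\big|
\le\frac1{20}\sqrt{\IE[X_S^2]/M}+\frac1{400M}
\le\frac{H(|S|)}4+\Delta_S.
\end{equation}
Assume this, and let $S^*$ be a smallest set in $\mathcal F$ with
$\Delta_{S^*}>0$. All sets in $\mathcal F$ of size at most $|S^*|$ are
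tame. By \eqref{eq:acc}, the set $S^*$ passes the test, so the output $S$
exists and is tame. If $\Delta_S>0$, then $\mu[S]>c^{|S|}+H(|S|)$.
Otherwise, \eqref{eq:acc} gives $\mu[S]\ge c^{|S|}+H(|S|)/2$.
\end{proof}

We turn to part~(ii) and first construct the light component. It isolates
one element of $S$, in the spirit of \citet{VV}, using the fact that a
maximum of geometric variables with small parameter is rarely tied
\citep{ESS}. Geometric weights then let this element decide the sign, as
in the ODD-MAX-BIT function of \citet{Beigel}.

\begin{lemma}\label{lem:light}
For every $\eta\in(0,1/2)$, there is a constant $C_0=C_0(a,\eta)$ such
that the following holds. For every $n\ge2$, there is a random
distribution $\nu$ on $\{-a,0,1\}^n$ with
\[
\IP\big(\nu[S]\le-n^{-C_0}\big)\ge1-2\eta,
\qquad\text{for each nonempty } S\subseteq[n].
\]
\end{lemma}

\begin{proof}
Let $G_1,\dots,G_n$ be independent with $\IP(G_i=g)=\eta(1-\eta)^g$, for
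$g=0,1,\dots$. With $\rho:=a/3$, define
\[
y_i^g:=\begin{cases}0,&\text{if }G_i>g,\\-a,&\text{if }G_i=g,\\
1,&\text{if }G_i<g,\end{cases}
\qquad\qquad
\nu:=(1-\rho)\sum_{g\ge0}\rho^g\delta_{y^g}.
\]
Fix $S$ with $|S|=s\ge1$, and let $h:=\max_{i\in S}G_i$. The maximum is
attained exactly once with probability at least
\begin{align*}
\sum_{g\ge0}s\,\IP(G_1=g+1)\,\IP(G_1\le g)^{s-1}
&=(1-\eta)\sum_{g\ge0}s\,\IP(G_1=g)\,\IP(G_1\le g)^{s-1}\\
&\ge(1-\eta)\sum_{g\ge0}\IP(h=g)=1-\eta.
\end{align*}
In this case, $y^g_S$ equals $0$ for $g<h$, it equals $-a$ for $g=h$, and
it equals $1$ for $g>h$. Thus,
\[
\nu[S]=-a(1-\rho)\rho^h+\rho^{h+1}=(3\rho-2)\rho^{h+1}\le-\rho^{h+1}.
\]
Finally, for $g_0:=\lceil\ln(n/\eta)/\eta\rceil$, we have
$\IP(h\ge g_0)\le n(1-\eta)^{g_0}\le\eta$, and $\rho^{g_0}\ge n^{-C_0}$
for a suitable $C_0$.
\end{proof}

Now let $\eta:=\eps/8$, so that $\gamma=\eta^2/(8(J+1)^2)$, and let
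$\ell:=n+\ln(1/\eta)$. We choose $C=C(a,\eps)$ so large that, for all
$n\ge2$,
\begin{equation}\label{eq:C}
n^C\ge2n\ell/\eta^3\qquad\text{and}\qquad
\eta\,n^{C-C_0}\ge2n+2\ell+12/\eta.
\end{equation}
Set $N:=M/n^C$. By assumption, $N\ge1$ and $J\le n$.

For each \emph{level} $j=0,\dots,J-1$, we draw
$m_j:=\lceil\gamma Mw_j\rceil$ random points from $\{-a,1\}^n$, each with
independent coordinates of mean $u_j$. Call all these points
$z^1,\dots,z^m$. They are independent of each other and of $\nu$. (A
single family of uniformly random points appears in the testing lower
bound of \citealp{AAKMRX}.) The hard instance is the random distribution
\begin{equation}\label{eq:mu}
\mu:=\gamma\tau+\frac1M\sum_{l=1}^m\delta_{z^l}+\frac\eta N\,\nu+r\delta_0,
\end{equation}
where $r$ makes the total mass equal to $1$. The first three terms have
mass at most $(J+1)\gamma+J/M+\eta\le3\eta$, so $r\ge0$.

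For a set $S$ of size $s\ge1$, let $\xi_l(S):=z^l_S-\IE[z^l_S]$. If $z^l$
has level $j$, then $\IE[z^l_S]=u_j^s$, and the equality case of
\eqref{eq:square} shows that $\xi_l(S)$ has variance
$u_{j+1}^{2s}-u_j^{2s}$. Hence, $\sum_l\xi_l(S)$ has variance
\[
\sigma_s^2:=\sum_{j=0}^{J-1}m_j\big(u_{j+1}^{2s}-u_j^{2s}\big).
\]
The next lemma compares the expected excess with this fluctuation, for all
sizes at once.

\begin{lemma}\label{lem:mean}
For every set $S$ of size $s\ge1$, we have
\[
\gamma\tau[S]+\frac1M\sum_{l=1}^m\IE[z^l_S]\le c^s+\frac{\eta\sigma_s+2n}M.
\]
\end{lemma}

\begin{proof}
Let $i\in\{0,\dots,J\}$ maximize $f_i(s)$. Since $\tau$ satisfies
\eqref{eq:relaxed} and $m_j\le\gamma Mw_j+1$, the left-hand side is at
most
\[
2\gamma(J+1)f_i(s)+(J+1)/M .
\]
The second term is at most $2n/M$. If $i=0$, the first term is at most
$c^s$. If $i\ge1$, then $f_{i-1}(s)\le f_i(s)$ gives
\[
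u_{i-1}^{2s}\le(w_i/w_{i-1})^2u_i^{2s}=M^{-2^{-(i-1)}}u_i^{2s}\le u_i^{2s}/2.
\]
Thus, level $i-1$ alone shows that
$\sigma_s^2\ge\gamma Mw_{i-1}u_i^{2s}/2=\gamma M^2f_i(s)^2/2$, and the
first term is at most $\sqrt{8\gamma}\,(J+1)\sigma_s/M=\eta\sigma_s/M$.
\end{proof}

Fix an algorithm with $\lfloor N\rfloor$ samples. We generate each sample
by first drawing a \emph{label} that names one of the components
$\tau,\delta_{z^1},\dots,\delta_{z^m},\nu,\delta_0$. The weights in
\eqref{eq:mu} are deterministic, so the labels are independent of the
$z^l$ and of $\nu$. We modify the experiment by handing the algorithm the
point $0$ whenever the label is $\nu$. This changes the output with
probability at most $\eta$.

Let $L\subseteq[m]$ be the set of points whose labels occur. The
\emph{view} consists of the labels, the modified samples, and the coins of
the algorithm. It determines the output. Given the view, $\nu$ and the
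points $z^l$ with $l\notin L$ still have their original joint
distribution. We show next that the observed points contribute little,
whichever set the algorithm picks.

\begin{lemma}\label{lem:seen}
With probability at least $1-2\eta$, the view is \emph{good}, in the
following sense: $L$ contains at most a fraction $\eta^2/(2\ell)$ of each
level, and
\[
\sum_{l\in L}\xi_l(S)\le\eta\sigma_{|S|}+2\ell,
\qquad\text{for all nonempty } S\subseteq[n].
\]
\end{lemma}

\begin{proof}
Each $l$ lies in $L$ with probability at most $N/M=n^{-C}$. By Markov's
inequality and \eqref{eq:C}, the first property fails with probability at
most $Jn^{-C}\cdot2\ell/\eta^2\le\eta$. Fix labels for which it holds. For
each $S$, the sum then has variance at most
$\eta^2\sigma_{|S|}^2/(2\ell)$. By \eqref{eq:bern} and a union bound, the
second property fails with probability at most $2^ne^{-\ell}\le\eta$.
\end{proof}

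The remaining points push the moment down almost half of the time.

\begin{lemma}\label{lem:unseen}
Condition on a good view, and let $S$ be a fixed set of size $s\ge1$. Then
$W:=\sum_{l\notin L}\xi_l(S)$ satisfies
\[
\IP\big(W\le-2\eta\sigma_s+12/\eta\big)\ge1/2-3\eta.
\]
\end{lemma}

\begin{proof}
The variance of $W$ lies between $\sigma_s^2/4$ and $\sigma_s^2$. If
$\sigma_s\ge4/\eta$, then \eqref{eq:BE} gives
\[
\IP(W\le-2\eta\sigma_s)\ge\Phi(-4\eta)-4/\sigma_s\ge1/2-3\eta.
\]
Otherwise, $2\sigma_s\le-2\eta\sigma_s+12/\eta$, and
$\IP(W\le2\sigma_s)\ge3/4$ by Chebyshev's inequality.
\end{proof}

To finish the proof, condition on a good view whose output $S$ has size
$s\ge1$. With probability at least $1/2-5\eta$, the events of
Lemmas~\ref{lem:light} and~\ref{lem:unseen} both hold for $S$. Then,
\begin{align*}
M\big(\mu[S]-c^s\big)
&\le\eta\sigma_s+2n+\sum_{l\in L}\xi_l(S)+W+\eta\,n^C\nu[S]
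&&\text{(\eqref{eq:mu}, Lemma~\ref{lem:mean})}\\
&\le2\eta\sigma_s+2n+2\ell+W+\eta\,n^C\nu[S]
&&\text{(the view is good)}\\
&\le2n+2\ell+12/\eta-\eta\,n^{C-C_0}
&&\text{(Lemmas~\ref{lem:light} and~\ref{lem:unseen})}\\
&\le0,&&\text{(by \eqref{eq:C})}
\end{align*}
so $S$ is not a witness. We add $2\eta$ for bad views and $\eta$ for the
modification. Averaged over the choice of $\mu$, the algorithm thus
succeeds with probability at most $1/2+8\eta=1/2+\eps$. Some realization
of $\mu$ satisfies the same bound, and every realization has
$\mu\ge\gamma\tau$. Theorem~\ref{thm:main} follows.

\section{Implications for the Constructive Chernoff Bound}\label{sec:alg}

We now consider the problem of \citet[Theorem~3.1]{MS} on the range
$[-a,1]$. Let $t>0$ and $q:=c+t<1$, and let
$D:=D\big(\frac{q+a}{1+a}\,\big\|\,\frac{c+a}{1+a}\big)$, where
$D(\cdot\,\|\,\cdot)$ is the binary relative entropy. For some
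$\alpha\in[e^{-Dn},1/2)$, we are promised that
\begin{equation}\label{eq:promise}
\IP_{X\sim\mu}\Big(\sum_{i=1}^nX_i\ge qn\Big)>2\alpha.
\end{equation}
By \citet[Theorem~2.1]{MS}, condition \eqref{eq:mom} would bound this
probability by $e^{-Dn}$, so a witness exists. For $c>0$, let $j\ge0$ be
the index with $u_j<q\le u_{j+1}$, and define $\theta=\theta(a,c,t)$ by
\begin{equation}\label{eq:theta}
\frac1\theta:=1-2^{-j}+\lambda2^{-j-1},\qquad\text{where }
\lambda:=\frac{\ln(q/u_j)}{\ln(u_{j+1}/u_j)}\in(0,1].
\end{equation}
For $j=0$, this is \eqref{eq:first}.

\begin{theorem}\label{thm:exp}
Fix $a\in(0,1]$, $0<c<c+t<1$, and $\eps\in(0,1/2)$.
\begin{enumerate}
\item[(i)] There is a constant $C'$ such that the following holds for all
large $n$ and all $\alpha\in[e^{-Dn},1/2)$. An algorithm that finds a
witness with probability more than $1/2+\eps$, for every $\mu$ on
$[-a,1]^n$ with \eqref{eq:promise}, needs at least
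$\lfloor n^{-C'}\alpha^{-\theta}\rfloor$ samples.
\item[(ii)] Suppose that $\alpha\to0$ and $\ln(1/\alpha)=o(n)$. There is
an algorithm with $\alpha^{-\theta-o(1)}$ samples and running time
$\mathrm{poly}(n,1/\alpha)$ that, for every $\mu$ on $[-a,1]^n$ with
\eqref{eq:promise}, outputs with probability at least $1-\alpha$ a set $S$
with
\[
\mu[S]\ge c^{|S|}+\alpha^{\theta+o(1)}.
\]
The degree of the polynomial depends on $a$, $c$, and $t$.
\end{enumerate}
In particular, if $\ln(1/\alpha)$ is both $\omega(\ln n)$ and $o(n)$, the
optimal number of samples is $\alpha^{-\theta+o(1)}$.
\end{theorem}

For part~(ii), we locate a violation of \eqref{eq:relaxed} by the usual
even-moment method. Let $k$ be even. Draw $k$ independent uniform indices
from $[n]$, and let $U$ be the set of indices that occur. Form
$T\subseteq U$ by keeping each index independently, where an index that
was drawn exactly $d$ times is kept with probability
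$B_d:=(1-(-a)^d)/(1+a)\in[0,1]$. Note that $B_1=1$.

\begin{lemma}\label{lem:T}
For any $c\ge0$, the promise \eqref{eq:promise} implies
$\IE\big[\mu[T]\big]\ge2\alpha q^k$.
\end{lemma}

\begin{proof}
We round as in \citet{IK} and \citet{MS}: given $X\sim\mu$, let
$Y_1,\dots,Y_n\in\{-a,1\}$ be conditionally independent with means
$X_1,\dots,X_n$. Then $\IE[Y_S]=\mu[S]$ for all $S$, and
$Y_i^d=B_dY_i+1-B_d$ for all $d\ge1$. Therefore,
\begin{align*}
\IE\big[\mu[T]\big]
&=\IE\Big[\Big(\frac1n\sum_{i=1}^nY_i\Big)^k\Big]
&&\text{(expanding the power)}\\
&\ge\IE\Big[\Big(\frac1n\sum_{i=1}^nX_i\Big)^k\Big]\ge2\alpha q^k,
&&\text{(Jensen, $k$ is even, \eqref{eq:promise})}
\end{align*}
as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
By \eqref{eq:theta}, for all $M$ and all real $s$,
\begin{equation}\label{eq:interp}
M^{-1/\theta}q^s=f_j(s)^{1-\lambda}f_{j+1}(s)^\lambda.
\end{equation}

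For (i), let $C':=C+3\theta$, with $C$ from Theorem~\ref{thm:main}. We may
assume that $n^{-C'}\alpha^{-\theta}\ge1$. Set
$\gamma_0:=\eps^2/(512(n+1)^2)$ and $M:=(\gamma_0/(3\alpha))^\theta$. For
large $n$, we have
\[
M/n^C\ge n^{-C'}\alpha^{-\theta}\ge1
\qquad\text{and}\qquad M\le e^{\theta Dn}\le2^{2^n},
\]
and hence also $j+1\le J\le n$. Let $\tau$ put mass $M^{-1/\theta}$ on
$(q,\dots,q)$ and the rest on $0$. By \eqref{eq:interp}, it satisfies
\eqref{eq:relaxed}. Every $\mu\ge\gamma\tau$ puts mass at least
$\gamma_0M^{-1/\theta}=3\alpha$ on $(q,\dots,q)$, so it satisfies
\eqref{eq:promise}. Theorem~\ref{thm:main}(ii) gives the claim.

For (ii), we first find a size at which one term of $F$ that is largest
equals \eqref{eq:interp}. Let $d_i:=\ln(u_{i+1}/u_i)$. The map
$y\mapsto\frac12\ln(a+(1-a)e^y)$ sends $\ln u_i$ to $\ln u_{i+1}$, and its
derivative lies in $[0,1/2]$. Thus, $2^id_i$ is nonincreasing in $i$. For
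$k^*:=2^{-j-1}\ln M/d_j$, we have
\[
\ln\frac{f_{i+1}(k^*)}{f_i(k^*)}=k^*d_i-2^{-i-1}\ln M
=2^{-i}k^*\big(2^id_i-2^jd_j\big).
\]
This is nonnegative for $i\le j$ and nonpositive for $i\ge j$. Hence, the
sequence $f_i(k^*)$, and with it its limit $1/M$, is bounded by
$f_j(k^*)=f_{j+1}(k^*)=M^{-1/\theta}q^{k^*}$. If $k$ is the least even
integer with $k\ge k^*$, it follows that
\begin{equation}\label{eq:Fk}
F(k)\le F(k^*)\le(J+2)\,M^{-1/\theta}q^{k-2}.
\end{equation}

Write $A:=\ln(1/\alpha)$, and choose $M:=\alpha^{-\theta(1+\zeta)}$ with
$\zeta:=A^{-1/2}+(A/n)^{1/2}=o(1)$. Then $k=O(A)$ and $J=O(\ln A)$. Let
$R:=k-|U|$ be the number of draws that repeat an earlier one. Every index
that is drawn only once belongs to $T$, so $|T|\ge k-2R$. Given the
earlier draws, each draw is a repetition with probability at most $k/n$.
For large $n$, we obtain
\begin{align*}
\IE\big[F(|T|)\big]
&\le\IE\big[c^{-2R}\big]F(k)\le e^{k^2/(c^2n)}F(k)
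&&\text{($c\le u_i\le1$)}\\
&\le e^{O(A^2/n+\ln A)-\zeta A}\,\alpha q^k\le\alpha q^k.
&&\text{(by \eqref{eq:Fk}, choice of $\zeta$)}
\end{align*}
Since $\mu[T]\le1$, Lemma~\ref{lem:T} now shows that $\mu[T]>F(|T|)$ with
probability at least $\alpha q^k$.

Draw $\lceil\ln(2/\alpha)/(\alpha q^k)\rceil$ independent copies of $U$,
and let $\mathcal F$ consist of all their subsets. Then
$|\mathcal F|\le\alpha^{-O(1)}$, and with probability at least
$1-\alpha/2$, the family $\mathcal F$ contains a set that violates
\eqref{eq:relaxed}. Lemma~\ref{lem:alg} with $\delta=\alpha/2$ finds the
desired set from $O(MA)=\alpha^{-\theta-o(1)}$ samples.
\end{proof}

\begin{remark}\label{rem:small}
An exponent of order $1/t$ is needed for every fixed positive success
probability. Let $\theta_0:=\ln(1/c)/\ln(1+t/c)$, $p:=3\alpha$, and
$\beta:=n^{C_0}p^{\theta_0}$, with $C_0=C_0(a,\eta)$ from
Lemma~\ref{lem:light}, and suppose that $p+\beta\le1$. For
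$s\le\ln(1/p)/\ln(q/c)$ we have $pq^s\le c^s$, and for larger $s$ we have
$pq^s\le p^{\theta_0}$. Thus, each fixed set is a witness for
\[
p\,\delta_{(q,\dots,q)}+\beta\nu+(1-p-\beta)\delta_0
\]
with probability at most $2\eta$. An algorithm with at most $\eta/\beta$
samples draws from $\nu$ with probability at most $\eta$, so on some such
instance it succeeds with probability at most $3\eta$.
\end{remark}

Finally, we treat the centered case $a=1$, $c=0$. Here, a witness is a
nonempty set with a positive product moment, and if there is none, the
tail probability is at most $e^{-Dn}\le e^{-nt^2/2}$. In the next theorem,
this bound is $n^{-2}$, so the promise exceeds it by a factor of more than
$n$.

\begin{theorem}\label{thm:centered}
Let $a=1$, $c=0$, $\alpha=1/n$, and $t=2\sqrt{\ln n/n}$. The optimal
number of samples for finding a witness with probability $2/3$, for every
$\mu$ on $[-1,1]^n$ with \eqref{eq:promise}, is $n^{\Theta(\log n)}$.
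\end{theorem}

\begin{proof}
For the lower bound, we use the small-bias distributions of
\citet[Theorem~4 and Lemma~5]{DILV}. They show that there is an absolute
constant $B$ such that, for $k\le(n/9)^{1/3}$ and $\sqrt{nk}\le r\le n$,
some distribution $\tau$ on $\{-1,1\}^n$ has $|\tau[S]|\le(Bk/n)^{k/4}$
for all $S\ne\emptyset$, and
\[
\IP_{X\sim\tau}\Big(\sum_{i=1}^nX_i\ge r-k\Big)
\ge\frac1{3k^{3/2}}\Big(\frac{kn}{16r^2}\Big)^{k/2}.
\]
Let $k$ be the largest even integer with $k\le(\ln n)/10$, and let
$r:=3\sqrt{n\ln n}$. For large $n$, we have $r-k\ge tn$, and the
right-hand side is $n^{-\ln(1440)/20-o(1)}\ge n^{-1/2}$. Set
$M:=(n/(Bk))^{k/2}=n^{\Theta(\log n)}$. Since $u_1=1$, we have
$F(s)\ge M^{-1/2}$, so $\tau$ satisfies \eqref{eq:relaxed}. We apply
Theorem~\ref{thm:main}(ii) with $\eps=1/10$. As $J=O(\log\log n)$, every
$\mu\ge\gamma\tau$ satisfies \eqref{eq:promise}, and so
$M/n^C=n^{\Omega(\log n)}$ samples are not enough.

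For the upper bound, we use Lemma~\ref{lem:T} with the largest even
$k\le nt^2=4\ln n$. Now $T$ consists of the indices that are drawn an odd
number of times. If $T$ is empty, the draws can be matched into equal
pairs, so for large $n$,
\[
\IP(T=\emptyset)\le(k-1)!!\,n^{-k/2}\le\Big(\frac k{2n}\Big)^{k/2}
\le2^{-k/2}t^k\le t^k/n.
\]
Hence, some $S$ with $1\le|S|\le k$ has $\mu[S]\ge t^k/n$. By Hoeffding's
inequality, $n^{O(\log n)}$ samples suffice to estimate the moments of all
such sets up to $t^k/(3n)$, with probability $2/3$. The set with the
largest estimate is then a witness.
\end{proof}

Two cases remain open. For $\ln(1/\alpha)=\Theta(n)$, the lower bound of
Theorem~\ref{thm:exp} still holds, but we have not computed the optimal
exponent; by Theorem~\ref{thm:main}, this amounts to finding the largest
tail probability under \eqref{eq:relaxed}. For fixed success probabilities
up to $1/2$, we only know that the exponent lies between $\theta_0$ and
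$\theta$.

\end{document}
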